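# Sharp stability thresholds for vertex interpolation controllers of polytopic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discrete-time linear systems with polytopic uncertainty that are controlled by interpolating inputs fixed at the $V$ vertices of a centrally symmetric, $\lambda$-contractive polytope $\mathcal S\subset\mathbb R^n$, with opposite inputs at opposite vertices. Fabiani and Goulart treat the law with least-norm weights as stabilizing and certify its approximations by rectified linear unit (ReLU) networks. We prove that this law stabilizes every such system if $\lambda<(2\sqrt V+3)/(\sqrt V+1)^2$, and that the threshold is sharp for $V=6$ and all even $V\ge10$. Above it, a planar single-input system can have an equilibrium on the boundary of $\lambda\mathcal S$, so no approximation accuracy guarantees a smaller ultimate bound. We then show that the sharp threshold for Wachspress weights is $2/(n+1)$, and identify the best threshold among weights differentiable at the origin. Finally, for each $\mathcal S$ and fixed $\lambda$, we determine up to a factor exponential in $n$ how many affine pieces a possibly discontinuous stabilizing controller needs near the origin, in the worst case over plants.

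## 1 Introduction

A contractive polytope reduces the robust control of a constrained polytopic system to finitely many decisions, one for each vertex. The input at every other state is then obtained by interpolation. Many interpolation rules are available, and the choice among them is easily regarded as a matter of implementation. This paper quantifies its effect on stability.

### 1.1 Vertex interpolation: invariance and stability

Suppose that the input at each vertex of $\mathcal S$ steers that vertex into $\lambda\mathcal S$. Any rule based on convex weights then steers all of $\mathcal S$ into $\lambda\mathcal S$. The classical vertex law [2, 3, 4] is also positively homogeneous, so the inclusion repeats at every scale and gives exponential stability. Its explicit form uses a triangulation of $\mathcal S$, which can be very large.

Fabiani and Goulart [1] certify ReLU approximations of three controllers: the triangulation law, a selection-based law, and the vertex law whose weights have least Euclidean norm [1, Eq. (4)]. Their certificate [1, Prop. 1] gives ultimate boundedness in $b\mathcal S$, for any prescribed $b\in(0,1)$, when the approximation error is small enough. It requires the reference controller to contract the gauge of $\mathcal S$, a property that [1, §5] attributes to all three laws. The least-norm law is not homogeneous, however, and we will see that the property can fail for it. We ask how much of the guarantee can be recovered, for this rule and for others.

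### 1.2 Approach and related work

We reduce worst-case stability to a bound on the $1$-norm of signed interpolation weights, which plays the role of a Lebesgue constant. We then bound this quantity sharply.

Interpolation by convex weights also appears in approximate explicit predictive control [5] and tube-based control [6]. Those works have their own stability arguments, which our examples do not affect. Recent size bounds for ReLU controllers [7] start, like [1], from a stabilizing reference law.

The closest negative result we know is that of Blanchini and Megretski [8], who show that robust stabilization can require nonlinear feedback. Our result on differentiable weights is a quantitative relative of theirs. It uses classical bounds on projection constants [9, 10] and the familiar device of passing from a nonlinear right inverse to a linear one, as in [11].

Piecewise-linear robust controllers are constructed in [12, 13]. For triangulations, the number of pieces is classically bounded below by a volume argument, which was refined for the cube in [14]. We extend the elementary volume bound to arbitrary stabilizing piecewise-affine (PWA) controllers and give a corresponding upper bound. To our knowledge, Theorems 1–3 are new.

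### 1.3 Summary of contributions

All results concern centrally symmetric polytopes and, for vertex laws, opposite inputs at opposite vertices.

1. The least-norm law contracts the gauge by the factor $\lambda/\lambda^\star_V$, where
$$\lambda^\star_V:=\frac{2\sqrt V+3}{(\sqrt V+1)^2}.$$
For $V=6$ or even $V\ge 10$, the worst-case ultimate bound jumps from $\{0\}$ to $\lambda\mathcal S$ as $\lambda$ crosses $\lambda_V^\star$. This happens even when the vertex inputs are uniquely determined (Theorem 1).
2. For Wachspress weights and $n\ge2$, the worst-case threshold is $2/(n+1)$. We also find the exact worst-case ultimate bound above it (Theorem 2).
3. For a given $\mathcal S$, the supremum of the thresholds of rules differentiable at the origin is the reciprocal of a projection constant. It can be approached by changing only the Hessian of the least-norm program (Proposition 1).
4. We give a valid certificate for approximations of the least-norm law below its threshold. Above the threshold, we give plants on which a small ultimate bound forces a *large* approximation error (Proposition 2).
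5. For fixed $\lambda$, the worst-case number of affine pieces needed near the origin equals the volume bound for triangulations of $\mathcal S$, up to a factor exponential in $n$. The upper bound allows discontinuous laws, and the lower bound allows arbitrarily many inputs and generators (Theorem 3).

### Notation

We write $(t)_+:=\max\{t,0\}$, $e_j$ for the $j$-th unit vector and $\mathbf 1$ for a vector of ones. The convex hull, volume and boundary of a set are denoted by $\operatorname{conv}$, $\operatorname{vol}$ and $\partial$. The polar of $\mathcal K$ is $\mathcal K^\circ:=\{z\mid z^\top x\le1\text{ for all }x\in\mathcal K\}$.

## 2 On the interpolation of vertex inputs

Consider the plant
$$x^+=A(w)x+B(w)u,\qquad (A(w),B(w)):=\sum_i w_i(A_i,B_i),\tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathcal U\subset\mathbb R^m$ and finitely many generators $(A_i,B_i)$. The vector $w$ varies arbitrarily in time, subject to $w\ge0$ and $\mathbf 1^\top w=1$.

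**Standing Assumption 1.** The sets $\mathcal S$ and $\mathcal U$ are full-dimensional polytopes, symmetric about the origin. The $V=2N$ vertices of $\mathcal S$ are $\pm v_1,\dots,\pm v_N$. For some $\lambda\in(0,1)$, the inputs $u_j\in\mathcal U$ satisfy $A_iv_j+B_iu_j\in\lambda\mathcal S$ for all $i,j$, and the input $-u_j$ is assigned to $-v_j$. □

We call a plant with such vertex inputs *$\lambda$-admissible*. Symmetry of $\mathcal S$ is implicit in [1], where its gauge is $\Psi(x)=\|Fx\|_\infty$. Opposite inputs are the favourable case, since without them the origin need not be an equilibrium. With $X:=[v_1\ \cdots\ v_N]$, we have
$$\Psi(x)=\min\{\|\delta\|_1\mid X\delta=x\}.$$

**Definition 1.** An *interpolation* is a map $\delta:\mathcal S\to\mathbb R^N$ with $X\delta(x)=x$ and $\|\delta(x)\|_1\le1$. Its controller and its *loss factor* are
$$\Phi(x):=\sum_{j=1}^N\delta_j(x)u_j\in\mathcal U,\qquad \kappa(\delta):=\sup_{x\in\mathcal S\setminus\{0\}}\frac{\|\delta(x)\|_1}{\Psi(x)}.$$
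It is *$\lambda$-safe* if, for every $\lambda$-admissible plant, all closed-loop trajectories starting in $\mathcal S$ converge to the origin. □

Any choice of weights $\gamma_v(x)$, indexed by the $V$ vertices and satisfying
$$\gamma\ge0,\qquad \mathbf 1^\top\gamma=1,\qquad \sum_v\gamma_v v=x,\tag{2}$$
gives an interpolation through $\delta_j:=\gamma_{v_j}-\gamma_{-v_j}$. Exchanging the names of $v_j$ and $-v_j$ changes the signs of $\delta_j$ and $u_j$ but leaves $\Phi$ unchanged. We will use this freely.

A state is an *equilibrium* if it is a fixed point of the closed loop for some constant $w$. As in [1, 3], the closed loop is *ultimately bounded* in $b\mathcal S$ if each $x(0)\in\mathcal S$ admits a time after which $x(k)\in b\mathcal S$ for all uncertainty sequences. An equilibrium in $\mathcal S\setminus b\mathcal S$ rules this out.

### 2.1 Least-norm weights

The law in [1, Eq. (4)] minimizes $\frac12\|\gamma\|_2^2$ subject to (2). The constraints are linear, so the Karush–Kuhn–Tucker conditions are necessary and sufficient. Hence a feasible $\gamma$ is optimal if and only if, for some $\alpha\in\mathbb R$ and $\theta\in\mathbb R^n$,
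$$\gamma_v=(\alpha+\theta^\top v)_+\quad\text{for every vertex }v.\tag{3}$$

### 2.2 Wachspress weights

Let $\mathcal C_v$ be the normal cone of $\mathcal S$ at $v$. For $x$ in the interior of $\mathcal S$, the Wachspress weight $\gamma_v(x)$ is the fraction of the volume of $(\mathcal S-x)^\circ$ that lies in $\mathcal C_v$ [15, 16].

These weights satisfy (2). Indeed, they are proportional to $\int_{\mathcal C_v}\exp(-(v-x)^\top y)\,dy$, and the gradient of $y\mapsto\exp(-\max_v(v-x)^\top y)$ integrates to zero. The substitution $y=z/(1-x^\top z)$ preserves each cone and maps $\mathcal S^\circ$ onto $(\mathcal S-x)^\circ$. It gives
$$\gamma_v(x)=\frac{\int_{\mathcal S^\circ\cap\,\mathcal C_v}\varphi(x^\top z)\,dz}{\int_{\mathcal S^\circ}\varphi(x^\top z)\,dz},\qquad \varphi(s):=(1-s)^{-(n+1)}.\tag{4}$$
On $\partial\mathcal S$, any weights satisfying (2) may be used.

## 3 Technical preliminaries

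The next result shows that $1/\kappa(\delta)$ is the stability threshold of an interpolation.

**Lemma 1.** Let $\delta$ be an interpolation.

(i) For every $\lambda$-admissible plant, every $x\in\mathcal S$ and every $w$, we have $\Psi(x^+)\le\lambda\|\delta(x)\|_1$.

(ii) Suppose that $\bar x\in\mathcal S\setminus\{0\}$ satisfies $\lambda\|\delta(\bar x)\|_1\ge\Psi(\bar x)$. Then $\bar x$ is an equilibrium for some $\lambda$-admissible plant with $m=1$, $\mathcal U=[-1,1]$ and $N+1$ generators. In this plant, each vertex has exactly one input that steers it robustly into $\lambda\mathcal S$.

In particular, $\delta$ is $\lambda$-safe if $\lambda\kappa(\delta)<1$ and is not $\lambda$-safe if $\lambda\kappa(\delta)>1$. □

*Proof.* (i) Apply the triangle inequality to $x^+=\sum_j\delta_j(x)\,(A(w)v_j+B(w)u_j)$.

(ii) Name the vertices so that $\delta(\bar x)\ge0$. Put $t:=\Psi(\bar x)$ and $\xi:=\bar x/t$. Since $v_j$ is a vertex of a symmetric polytope, there is a vector $f_j$ with
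$$f_j^\top v_j=1,\qquad |f_j^\top v_l|<1\quad(l\ne j).\tag{5}$$
Choose $\varepsilon>0$ so that $(1+\varepsilon)f_j^\top v_l-\varepsilon\ge-1$ for all $j,l$. Define the generators by $A_jx+B_ju:=\lambda\ell_j(x,u)\xi$, where
$$\ell_0(x,u):=u,\qquad \ell_j(x,u):=(1+\varepsilon)f_j^\top x-\varepsilon u\quad(1\le j\le N).$$

An input $u$ steers $v_l$ robustly into $\lambda\mathcal S$ exactly when $|\ell_j(v_l,u)|\le1$ for all $j$. The input $u=1$ satisfies these inequalities. It is the only one, because $\ell_0\le1$ gives $u\le1$ and $\ell_l\le1$ gives $u\ge1$. By symmetry, the only input at $-v_l$ is $-1$.

Thus $u:=\Phi(\bar x)=\|\delta(\bar x)\|_1\ge t/\lambda$. Since $f_1^\top\bar x\le t\le u$, we obtain
$$\lambda\ell_1(\bar x,u)\le\lambda t<t\le\lambda\ell_0(\bar x,u).$$
A convex combination of generators $0$ and $1$ therefore maps $\bar x$ to $t\xi=\bar x$. ∎

One family of plants will be extremal for both rules of §2.

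**Example 1.** For $n\ge2$ and $a\in(0,1)$, write $x=(p,y)\in\mathbb R\times\mathbb R^{n-1}$ and let
$$\mathcal S_{n,a}:=\{(p,y)\mid \|y\|_\infty\le1,\ |p|+(1-a)\|y\|_\infty\le1\}.$$
This is a box with pyramids on two opposite faces. It has $6(n-1)$ facets and $2^n+2$ vertices, namely $\pm e_1$ and $(\pm a,\sigma)$ with $\sigma\in\{\pm1\}^{n-1}$. Take $\mathcal U=[-1,1]$ and the plant with $2n-1$ generators
$$y^+=0,\qquad p^+\in\lambda\operatorname{conv}\Big\{u,\ \frac{p-au}{1-a}\pm y_i\ \ (1\le i\le n-1)\Big\}.\tag{6}$$

At $e_1$ and at each $(a,\sigma)$, the input $u=1$ gives $|p^+|\le\lambda$. No other input does: the first generator forces $u\le1$ and the others force $u\ge1$. The plant is therefore $\lambda$-admissible, with unique vertex inputs.

If $t\in(0,1]$ and $u\ge t/\lambda$, then $\lambda(t-au)/(1-a)<t\le\lambda u$. Hence, for any controller $\psi$,
$$\psi(te_1)\ge t/\lambda\quad\Longrightarrow\quad te_1\text{ is an equilibrium of (6)}.\tag{7}$$
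□

## 4 Stability thresholds of vertex-based controllers

### 4.1 The least-norm law

**Theorem 1.** Let $\delta$ be the least-norm interpolation.

(i) In every dimension, $\kappa(\delta)\le1/\lambda^\star_V$. Hence every $\lambda$-admissible closed loop satisfies $\Psi(x^+)\le(\lambda/\lambda_V^\star)\Psi(x)$ on $\mathcal S$, and is exponentially stable if $\lambda<\lambda^\star_V$.

(ii) Let $V=6$ or let $V\ge10$ be even, and let $\lambda\in(\lambda^\star_V,1)$. There are a symmetric polygon $\mathcal S\subset\mathbb R^2$ with $V$ vertices and a $\lambda$-admissible single-input plant, with unique vertex inputs, whose closed loop has an equilibrium on $\partial(\lambda\mathcal S)$. It is not ultimately bounded in $b\mathcal S$ for any $b<\lambda$. □

We first describe the configuration that determines the constant. Set $a:=1/(1+\sqrt V)$. Since $Va^2=(1-a)^2$, we have
$$\lambda^\star_V=2a+a^2,\qquad 2(N-1)a^2=1-\lambda^\star_V.\tag{8}$$
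Consider points, possibly repeated, of the form
$$v_1=e_1,\qquad v_j=(a,y_j)\quad(2\le j\le N),\qquad \sum_{j=2}^Ny_j=0.\tag{9}$$
For $t\in[\lambda_V^\star,1)$, let $g_t$ be the affine function of one variable with
$$g_t(1)=\frac{t-a}{1-a},\qquad g_t(a)=\frac{1-t}{(1-a)(N-1)}.$$
Give weight $g_t(1)$ to $v_1$, weight $g_t(a)$ to each of $v_2,\dots,v_N$, and weight zero to their opposites. These weights satisfy (2) for $x=te_1$. Moreover,
$$g_t(-a)=\frac{(1+a)(1-t)-2a(N-1)(t-a)}{(1-a)^2(N-1)}.$$
This expression is strictly decreasing in $t$, and by (8) it vanishes at $t=\lambda_V^\star$. Consequently
$$g_t(-1)<g_t(-a)\le0<g_t(a)<g_t(1),\tag{10}$$
with all inequalities strict when $t>\lambda_V^\star$. The weights thus have the form (3), so they are the least-norm weights. They put no mass on $-v_1,\dots,-v_N$, even though $te_1$ can be close to the origin.

*Proof of Theorem 1.* (i) Fix $x\ne0$, write $\delta=\delta(x)$, and take $(\alpha,\theta)$ from (3). Name and order the vertices so that $c_j:=\theta^\top v_j$ satisfies $0\le c_j\le c_1$. Then
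$$\delta_j=(\alpha+c_j)_+-(\alpha-c_j)_+$$
is nonnegative and nondecreasing in $c_j$. Since $X\delta=x\ne0$, both $\delta_1$ and $c_1$ are positive. Put $r_j:=c_j/c_1\in[0,1]$. We claim that
$$\frac{\delta_j}{\delta_1}\le\frac{2r_j}{1+r_j}.\tag{11}$$

If $\alpha<0$, then $\delta_j/\delta_1=(c_j+\alpha)_+/(c_1+\alpha)\le r_j$, which implies (11). If $\alpha\ge0$, put $\mu:=\min\{c_j,\alpha\}$. Then $\delta_j=c_j+\mu$ and $\delta_1\ge c_1+\mu$. The ratio $(c_j+\mu)/(c_1+\mu)$ is nondecreasing in $\mu$, and $\mu\le c_j$, so (11) follows again.

By (8), the inequality $r(\lambda_V^\star-r)\le a^2(1+r)$ is equivalent to $(r-a)^2\ge0$. Together with (11), it gives
$$\delta_j(\lambda_V^\star-r_j)\le2a^2\delta_1$$
when $r_j\le\lambda_V^\star$. The same bound is trivial when $r_j>\lambda_V^\star$. Summing over $j\ge2$ and using $r_1=1$ and (8),
$$\sum_{j=1}^N\delta_j(\lambda_V^\star-r_j)\le\delta_1\big(\lambda_V^\star-1+2(N-1)a^2\big)=0.$$
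The maximum of $z\mapsto\theta^\top z$ on $\mathcal S$ is $c_1$. Therefore
$$\lambda_V^\star\|\delta\|_1\le\sum_j\delta_jr_j=\frac{\theta^\top x}{c_1}\le\Psi(x),$$
and Lemma 1(i) completes this part.

(ii) Let $k:=\lfloor(N-1)/2\rfloor$ and $k':=\lceil(N-1)/2\rceil$. Take $v_1=e_1$, followed by $k$ copies of $(a,k')$ and $k'$ copies of $(a,-k)$. This configuration has the form (9). We will separate the repeated points while keeping the support of the weights.

The three distinct vectors are pairwise independent and satisfy
$$k\,(a,k')+k'\,(a,-k)=a(N-1)\,e_1.$$
The coefficients $k$, $k'$ and $a(N-1)$ satisfy the strict triangle inequalities, that is,
$$k'-k<a(N-1)<k+k'.$$
The right inequality is clear, as is the left one for odd $N$. For even $N$, the left one reads $(N-2)^2>2N$, which holds for $N\ge6$. Hence none of the three vectors lies in the symmetric convex hull of the other two. With their opposites, they are the vertices of a hexagon.

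Now consider the linear equations in $(\alpha,\theta)\in\mathbb R^3$
$$\sum_{j=1}^N(\alpha+\theta^\top v_j)\begin{bmatrix}1\\v_j\end{bmatrix}=\begin{bmatrix}1\\\lambda e_1\end{bmatrix}.\tag{12}$$
Their matrix is positive definite, since the three distinct points are not collinear. The solution is given by the coefficients of $g_\lambda$. By (10), it satisfies
$$\alpha+\theta^\top v_j>0>\alpha-\theta^\top v_j\quad\text{for all }j.\tag{13}$$
By continuity, the solution of (12) still satisfies (13) after any sufficiently small displacement of $v_2,\dots,v_N$.

Round the four corners other than $\pm e_1$, symmetrically about the origin, with small circular arcs tangent to the adjacent edges. Move $v_2,\dots,v_N$ to distinct points of their respective arcs. All the points $\pm v_j$ are extreme in the rounded hexagon, so their convex hull $\mathcal S$ has exactly $V$ vertices.

By (3), (12) and (13), the least-norm weights at $\lambda e_1$ are supported on $v_1,\dots,v_N$. Thus $\|\delta(\lambda e_1)\|_1=1$, whereas $\Psi(\lambda e_1)=\lambda$. Lemma 1(ii) provides the plant. ∎

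The obstruction in (ii) is as large as possible, because every interpolation reaches $\lambda\mathcal S$ in one step and stays there.

**Example 1 (Cont'd).** Let $V=2^n+2$ and $a=1/(1+\sqrt V)$. The vertices of $\mathcal S_{n,a}$ have the form (9) without any displacement, so the least-norm law satisfies
$$\Phi(te_1)=1\quad\text{for all }t\in[\lambda^\star_V,1).\tag{14}$$
By (7), $\lambda e_1$ is an equilibrium for every $\lambda\in[\lambda_V^\star,1)$, including the threshold itself. Here $\lambda_V^\star<2/\sqrt V<2^{1-n/2}$. For $n=20$, the law fails at $\lambda=0.002$ on a polytope with 114 facets.

A smaller instance can be checked by hand. For $n=2$, $a=1/3$ and $\lambda=2/3$, the plant is
$$y^+=0,\qquad p^+\in\operatorname{conv}\{\tfrac23u,\ p-\tfrac13u\pm\tfrac23y\}.$$
At $x=(\frac23,0)$, condition (3) holds with $\alpha=\frac18$ and $\theta=(\frac38,0)$. The weights are $\frac12$ at $(1,0)$ and $\frac14$ at each of $(\frac13,\pm1)$. Hence $\Phi(x)=1$, and the first generator leaves $x$ fixed. □

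### 4.2 The Wachspress law

Wachspress weights remove the dependence on the number of vertices. Define
$$\omega_n(t):=\frac{(1-t)^{-n}+(1+t)^{-n}-2}{(1-t)^{-n}-(1+t)^{-n}}\quad(0<t<1),$$
extended continuously by $\omega_n(0)=0$ and $\omega_n(1)=1$. Let $\beta_n(\lambda)$ be the largest solution of $t=\lambda\omega_n(t)$ in $[0,1]$.

**Theorem 2.** Let $n\ge2$ and let $\delta$ be the Wachspress interpolation.

(i) For every $x\in\mathcal S$,
$$\|\delta(x)\|_1\le\omega_n(\Psi(x))\le\tfrac{n+1}2\Psi(x).$$
Every $\lambda$-admissible closed loop is ultimately bounded in $b\mathcal S$ for all $b>\beta_n(\lambda)$. Moreover, $\beta_n(\lambda)=0$ if and only if $\lambda\le2/(n+1)$.

(ii) If $0<t<\beta_n(\lambda)$, then $te_1$ is an equilibrium of the plant (6) on $\mathcal S_{n,a}$ for all sufficiently small $a$. □

*Proof.* (i) Let $t:=\Psi(x)\in(0,1)$, the endpoint cases being immediate. Let $h$ be the density of $s=x^\top z$ when $z$ is uniform on $\mathcal S^\circ$. It is even and supported on $[-t,t]$. By Brunn's theorem [17], $h^{1/(n-1)}$ is concave on its support, so $h$ is nonincreasing on $[0,t]$.

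On $[0,t]$, define
$$d\nu(s):=(\varphi(s)+\varphi(-s))\,ds,\qquad T(s):=\frac{\varphi(s)-\varphi(-s)}{\varphi(s)+\varphi(-s)}.$$
The function $T$ is nonnegative and increasing. Since $\mathcal C_{-v}=-\mathcal C_v$, formula (4) gives
$$\|\delta(x)\|_1=\frac{\sum_j\big|\int_{\mathcal S^\circ\cap\,\mathcal C_{v_j}}(\varphi(x^\top z)-\varphi(-x^\top z))\,dz\big|}{\int_{\mathcal S^\circ}\varphi(x^\top z)\,dz}\le\frac{\int_0^tTh\,d\nu}{\int_0^th\,d\nu}\le\frac{\int_0^tT\,d\nu}{\int_0^td\nu}=\omega_n(t).\tag{15}$$
The first inequality moves the absolute values inside the integrals. The second is Chebyshev's inequality for oppositely monotone functions. The last ratio also shows that $\omega_n$ is increasing.

Write $(1-t)^{-n}=\sum_{k\ge0}c_kt^k$, so that $c_{k+1}/c_k=(n+k)/(k+1)$. Then
$$\frac{\omega_n(t)}t=\frac{\sum_{k\text{ odd}}\frac{n+k}{k+1}\,c_kt^k}{\sum_{k\text{ odd}}c_kt^k}.$$
This is a weighted mean of a strictly decreasing sequence. Its derivative with respect to $\log t$ is the covariance of that sequence with $k$, which is negative. Thus $\omega_n(t)/t$ decreases strictly from $(n+1)/2$ to $1$. This proves the linear bound and the criterion for $\beta_n(\lambda)=0$.

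Finally, let $t_0:=1$ and $t_{k+1}:=\lambda\omega_n(t_k)$. This sequence decreases to $\beta_n(\lambda)$. Lemma 1(i) and (15) give $\Psi(x(k))\le t_k$ along every trajectory.

(ii) Take as $v_j$ the vertices with positive first coordinate, so that $u_j=1$. The reflection of $v_j$ in the hyperplane $p=0$ is also a vertex, so $\mathcal C_{v_j}\subseteq\{z\mid z_1\ge0\}$. At $x=te_1$, all the integrands in (15) are therefore nonnegative. Hence $\Phi(te_1)=\|\delta(te_1)\|_1$, and the first inequality in (15) is an equality.

The polar of $\mathcal S_{n,a}$ is
$$\{(z_1,z')\mid |z_1|\le1,\ \|z'\|_1\le1-a|z_1|\}.$$
Thus $h(s)$ is proportional to $(1-as/t)^{n-1}$ on $[0,t]$, and $\Phi(te_1)\to\omega_n(t)$ as $a\to0$. Since $t<\beta_n(\lambda)$, we have $\omega_n(t)>t/\lambda$, and (7) applies. ∎

In the plane, $\omega_2(t)=(3t-t^3)/2$. The exact worst-case ultimate bound is then $\beta_2(\lambda)=\sqrt{(3-2/\lambda)_+}$.

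### 4.3 The best law differentiable at the origin

Consider the following quantity, which can be computed by linear programming:
$$\Pi(\mathcal S):=\min_{L\in\mathbb R^{N\times n},\ XL=I}\ \max_j\|Lv_j\|_1.$$
The matrices $(LX)^\top$ with $XL=I$ are exactly the projections of $\mathbb R^N$ onto the range of $X^\top$. Their induced $\infty$-norms are $\max_j\|Lv_j\|_1$. Every $n$-dimensional subspace of a real normed space is the range of a projection of norm at most $\sqrt n$ [9], and of norm at most $4/3$ when $n=2$ [10]. These bounds therefore hold for $\Pi(\mathcal S)$.

**Proposition 1.**

(i) Every interpolation differentiable at the origin has $\kappa(\delta)\ge\Pi(\mathcal S)$. Moreover, $\Pi(\mathcal S)>1$ whenever $N>n$.

(ii) For each $\varepsilon>0$, there is a matrix $H\succ0$ such that minimizing $\gamma^\top H\gamma$ subject to (2) gives an interpolation that is linear near the origin and has $\kappa(\delta)\le(1+\varepsilon)\Pi(\mathcal S)$. □

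*Proof.* (i) We may assume $\kappa(\delta)<\infty$, which by continuity at the origin forces $\delta(0)=0$. The derivative $L$ at the origin satisfies $XL=I$ and
$$\|Lv_j\|_1=\lim_{t\downarrow0}\|\delta(tv_j)\|_1/t\le\kappa(\delta).$$
For the second claim, suppose that $XL=I$ and $\|Lv_j\|_1\le1$ for all $j$. Applying $f_j$ from (5) to $XLv_j=v_j$ forces $Lv_j=e_j$. Thus $LX=I$ and $N=n$.

(ii) Let $L$ attain $\Pi:=\Pi(\mathcal S)$, and put $\eta:=\varepsilon^2/N$. Use the positive definite quadratic form
$$J(\gamma):=\|(I-LX)\delta\|_2^2+\eta\|\gamma\|_2^2,\qquad \delta_j=\gamma_{v_j}-\gamma_{-v_j}.$$
Without the constraint $\gamma\ge0$, the minimizer is affine in $x$ and equals $\mathbf 1/V$ at $x=0$. That constraint is therefore inactive near the origin, where $\delta$ is linear.

If $\Pi\Psi(x)\ge1$, then $\|\delta(x)\|_1\le\Pi\Psi(x)$ trivially. Otherwise, define
$$z_{\pm v_j}:=(\pm(Lx)_j)_+,\qquad \gamma':=z+(1-\mathbf 1^\top z)\mathbf 1/V.$$
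The vector $\gamma'$ satisfies (2) and has signed weights $Lx$. Also, $\|\gamma'\|_2^2\le1/V+\|z\|_2^2\le 1/V+\|Lx\|_1^2$, while every feasible $\gamma$ has $\|\gamma\|_2^2\ge1/V$. Comparing the optimal cost with $J(\gamma')$ gives $\|\delta(x)-Lx\|_2^2\le\eta\|Lx\|_1^2$. Hence
$$\|\delta(x)\|_1\le(1+\sqrt{N\eta})\|Lx\|_1\le(1+\varepsilon)\Pi\Psi(x).\qquad∎$$

Both rules of §2 are differentiable at the origin. On every symmetric polytope with $V>2n$, each of them therefore fails to be $\lambda$-safe for some $\lambda<1$. On the other hand, a suitable Hessian makes the quadratic program $\lambda$-safe whenever $\lambda<1/\sqrt n$, or $\lambda<3/4$ in the plane, however many vertices there are.

## 5 Limits on the certification of ReLU-based controllers

For a controller $\psi$ approximating $\Phi$, let $\bar e:=\sup_{x\in\mathcal S}\|\psi(x)-\Phi(x)\|_\infty$. Put $\tau:=\max_i\|FB_i\|_\infty$. As in [1], input constraints on $\psi$ are handled separately.

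**Proposition 2.** Let $\Phi$ be the least-norm law.

(i) Suppose that the plant is $\lambda$-admissible, $\lambda/\lambda^\star_V<\rho<1$ and $b\in(0,1)$. If
$$\tau\bar e\le(\rho-\lambda/\lambda^\star_V)\,b,$$
then every trajectory under $\psi$ starting in $\mathcal S$ satisfies $\Psi(x(k))\le\max\{\rho^k\Psi(x(0)),b\}$.

(ii) Consider the plant (6) with $V=2^n+2$, $a=1/(1+\sqrt V)$ and $\lambda>\lambda^\star_V$. If $\psi$ makes the closed loop ultimately bounded in $b\mathcal S$ for some $b<\lambda$, then
$$\bar e\ge1-\max\{b,\lambda_V^\star\}/\lambda.\qquad□$$

*Proof.* (i) We follow the argument of [1, Prop. 1], with the contraction factor of Theorem 1(i). For $x\in\mathcal S$,
$$\Psi(x^+)\le(\lambda/\lambda_V^\star)\Psi(x)+\tau\bar e\le\rho\max\{\Psi(x),b\}.$$
The claim follows by induction.

(ii) Let $\max\{b,\lambda_V^\star\}<t<\lambda$. The point $te_1$ cannot be an equilibrium, so (7) gives $\psi(te_1)<t/\lambda$. By (14), $\bar e>1-t/\lambda$. Now let $t$ decrease to $\max\{b,\lambda_V^\star\}$. ∎

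The least-norm law is continuous and PWA, so a ReLU network can reproduce it with $\bar e=0$, even with two hidden layers [18]. On the plants in (ii), no positive error tolerance can therefore certify ultimate boundedness in $b\mathcal S$ for $b<\lambda$. For fixed $\lambda$, small $b$ and large $n$, a successful network must have error close to $1$ or larger. The identically zero network has error exactly $1$.

## 6 Recovering stability, controller complexity and discussion

### 6.1 Restoring the contraction factor

The least-norm law can be repaired by restoring the scaling of the classical vertex law [2]. Replace $\mathbf 1^\top\gamma=1$ in (2) with $\mathbf 1^\top\gamma=\Psi(x)$. The program remains feasible and gives $\|\delta(x)\|_1\le\Psi(x)$, so Lemma 1(i) recovers the factor $\lambda$.

The new law is continuous and PWA. It is the solution of a strictly convex quadratic program with right-hand side $(x,t)$, composed with $x\mapsto(x,\Psi(x))$. By Proposition 1, its weights cannot be differentiable at the origin when $N>n$. We next ask how many pieces must meet there.

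### 6.2 Bounding the number of affine pieces

Let $\Delta$ be the largest absolute determinant of $n$ columns of $X$, and define
$$R(\mathcal S):=n!\operatorname{vol}(\mathcal S)/\Delta.$$
A simplex formed by the origin and $n$ vertices has volume at most $\Delta/n!$. The triangulation law [1, Eq. (3)] therefore uses at least $R(\mathcal S)$ simplices. The same quantity governs controllers that need not interpolate at all.

**Theorem 3.** Let $N>n$ and $\lambda\in(0,1)$.

(i) There is a $\lambda$-admissible plant, with $N-n$ inputs and $N2^N$ generators, with the following property. Suppose that a state feedback $\psi$ makes all trajectories from $\mathcal S$ converge to the origin. Suppose also that, at each point of some neighbourhood of the origin, $\psi$ agrees with one of $q$ fixed affine maps. Then
$$q\ge(\lambda/\pi)^nR(\mathcal S).$$

(ii) There is an interpolation, possibly discontinuous, with $\lambda\kappa(\delta)\le(3+\lambda)/4$ that uses at most
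$$\big(4/(1-\lambda)\big)^nR(\mathcal S)$$
linear maps on $\lambda\mathcal S$. It exponentially stabilizes every $\lambda$-admissible plant, and only these maps are used after the first step. □

*Proof.* Choose $n$ columns of $X$ attaining $\Delta$, and let $\mathcal Q\subseteq\mathcal S$ be their symmetric convex hull. Its volume is $2^n\Delta/n!$. Let $L_0x\in\mathbb R^N$ contain the coordinates of $x$ in these columns, padded with zeros. Then $XL_0=I$, and $\|x\|_{\mathcal Q}:=\|L_0x\|_1$ is the gauge of $\mathcal Q$.

(i) Let the columns of $E$ be a basis of $\ker X$. Take the generators
$$x^+=\lambda\,\big(\sigma^\top(L_0x+Eu)\big)\,v_j,\qquad \sigma\in\{\pm1\}^N,\quad 1\le j\le N.$$
The set of successors of $(x,u)$ is exactly $\lambda\|L_0x+Eu\|_1\mathcal S$. Define $u_j$ by $Eu_j=e_j-L_0v_j$, and let $\mathcal U:=\operatorname{conv}\{\pm u_j\}$. The plant is then $\lambda$-admissible.

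Put $d(x):=L_0x+E\psi(x)$, so that $Xd(x)=x$. There can be no nonzero equilibrium, hence
$$\lambda\|d(x)\|_1<\Psi(x)\quad\text{for all }x\in\mathcal S\setminus\{0\}.\tag{16}$$
Near the origin, $d$ agrees at each point with one of $q$ affine maps. By (16), for small $r>0$, no map with nonzero offset is used on $r\mathcal S\setminus\{0\}$. A linear map $L$ with $XL\ne I$ can be used only on a proper subspace. Thus, up to a null set, $r\mathcal S$ is covered by at most $q$ sets $(r/\lambda)\mathcal K_L$, where
$$\mathcal K_L:=\{x\mid\|Lx\|_1\le1\},\qquad XL=I.$$

It remains to bound the volume of $\mathcal K_L$. Its polar is the zonotope $L^\top[-1,1]^N$, which has volume $2^n\sum_{\mathcal I}|\det L_{\mathcal I,:}|$, the sum being over all sets of $n$ rows [17]. The Cauchy–Binet formula gives
$$1=\det(XL)=\sum_{\mathcal I}\det X_{:,\mathcal I}\,\det L_{\mathcal I,:}\le\Delta\sum_{\mathcal I}|\det L_{\mathcal I,:}|.$$
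Hence $\operatorname{vol}(\mathcal K_L^\circ)\ge2^n/\Delta$.

By the Blaschke–Santaló inequality [17], the volume product of a symmetric convex body is at most that of the Euclidean ball:
$$\operatorname{vol}(\mathcal K_L)\operatorname{vol}(\mathcal K_L^\circ)\le\frac{\pi^n}{\Gamma(n/2+1)^2}\le\frac{(2\pi)^n}{n!}.$$
The last step uses $n!/\Gamma(n/2+1)^2=(2^n/\pi)\int_0^\pi\sin^n s\,ds\le2^n$. Therefore $\operatorname{vol}(\mathcal K_L)\le\pi^n\Delta/n!$, and the covering yields
$$\lambda^n\operatorname{vol}(\mathcal S)\le q\,\pi^n\Delta/n!.$$

(ii) Put $\varepsilon:=(1-\lambda)/(4\lambda)$. Let $\mathcal Z$ be a maximal subset of $\partial\mathcal S$ whose points are at least $\varepsilon$ apart in $\|\cdot\|_{\mathcal Q}$. The sets $c+\frac\varepsilon2\mathcal Q$, for $c\in\mathcal Z$, have disjoint interiors and lie in $(1+\frac\varepsilon2)\mathcal S$. Consequently
$$|\mathcal Z|\le\Big(\frac12+\frac1\varepsilon\Big)^nR(\mathcal S)\le\Big(\frac4{1-\lambda}\Big)^nR(\mathcal S).$$

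For each $c\in\mathcal Z$, choose $d_c$ with $Xd_c=c$ and $\|d_c\|_1=1$. Also choose a supporting functional $f_c$ with $f_c^\top c=1$ and $|f_c^\top z|\le\|z\|_{\mathcal Q}/\|c\|_{\mathcal Q}$ for all $z$. Define
$$L_cx:=(f_c^\top x)\,d_c+L_0\big(x-(f_c^\top x)c\big).$$
Then $XL_c=I$.

By maximality, each $x\in\partial\mathcal S$ equals $c+z$ for some $c\in\mathcal Z$ and some $z$ with $\|z\|_{\mathcal Q}\le\varepsilon$. Since $\|c\|_{\mathcal Q}\ge1$,
$$\|L_cx\|_1\le|1+f_c^\top z|+\|z-(f_c^\top z)c\|_{\mathcal Q}\le1+3\varepsilon.$$
For $x\in\lambda\mathcal S\setminus\{0\}$, set $\delta(x):=L_cx$, with $c$ chosen in this way for $x/\Psi(x)$. Elsewhere, use a representation of $x$ with least $1$-norm.

We have $\lambda(1+3\varepsilon)=(3+\lambda)/4<1$. Thus $\|\delta(x)\|_1\le1$ on $\mathcal S$, and $\lambda\kappa(\delta)\le(3+\lambda)/4$. Lemma 1(i) gives the remaining claims. ∎

**Example 2.** Let $\mathcal S=[-1,1]^n$ with $n\ge3$. Hadamard's inequality gives $\Delta\le n^{n/2}$. A random sign matrix has expected squared determinant $n!$, so $\Delta\ge\sqrt{n!}$. By Theorem 3, the worst-case number of pieces needed near the origin lies between
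$$\Big(\frac{2\lambda\sqrt n}{\pi e}\Big)^n\qquad\text{and}\qquad\Big(\frac{8\sqrt n}{1-\lambda}\Big)^n.$$
For fixed $\lambda$, this is $n^{n/2}$ up to a factor exponential in $n$. The standard triangulation of the facets uses $2\,n!$ simplices. There is also a transition at $\lambda$ of order $1/\sqrt n$. One gain suffices on $\lambda\mathcal S$ when $\lambda<1/\sqrt n$, by §4.3, while more than $2^n$ can be necessary when $9/\sqrt n\le\lambda<1$. □

### 6.3 Discussion

Our counterexample to [1] concerns its least-norm law. Its triangulation and selection-based laws do contract the gauge, and its mixed-integer computation of the approximation error is not at issue here.

The thresholds are worst-case statements, so a particular plant can be stable above them. We do not claim sharpness in Theorem 1 for $V\in\{4,8\}$. We also do not know whether the upper bound of Theorem 3 can be attained by a continuous law, as a ReLU implementation would require.

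## 7 Conclusion

On a symmetric contractive polytope with opposite inputs at opposite vertices, convex interpolation guarantees entry into $\lambda\mathcal S$. Any further worst-case guarantee depends on the weights. We found the sharp thresholds of the least-norm law (for $V=6$ and even $V\ge10$) and of the Wachspress law, together with the best threshold among laws differentiable at the origin. Beyond that last threshold, a safe interpolation must be nonsmooth at the origin. For fixed $\lambda$, and allowing discontinuities, the number of affine pieces it needs there is given by the volume ratio $R(\mathcal S)$, up to a factor exponential in $n$. Natural next questions are the additional cost of continuity and the thresholds for nonsymmetric polytopes.
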